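# Extrapolating the distributed Hill estimator: the limits of averaging polynomial statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Hill estimator and its bias corrected version are computed from averages, over $m$ machines, of a few polynomials in the $n$ log order statistics held by each machine. Their theory limits $m$ to a power of $n$. We show that such a limit binds for every algorithm that averages a fixed number of polynomials of a fixed degree $d$. We consider heavy tails with an unknown second order term and a remainder of order $t^{-\beta}$, and let $m$ grow at most polynomially in $n$. The oracle minimax rate is then attainable by such algorithms if and only if $m=O(n^{2\beta})$. For larger $m$, the best error is $n^{-\beta}$ up to a power of $L=\log(e+m/n^{2\beta})$. In this range we construct an estimator with rate $(nL^{2d-1})^{-\beta}$. We prove that this rate is optimal if $d\le2$, or if $m=O(n^\kappa)$ for some $\kappa<6\beta$. Under the same condition, the best rate obtainable from the usual moments of the log exceedance ratios is only $(nL)^{-\beta}$.

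## 1 Introduction

Let $F$ be a heavy-tailed distribution function with extreme value index $\gamma>0$. In terms of $U(t)=F^{\leftarrow}(1-1/t)$, this means that
$$U(tx)/U(t)\to x^\gamma\quad\text{as }t\to\infty,\qquad x>0.$$
Suppose that $N=mn$ independent observations from $F$ are divided equally over $m$ machines, and that each machine may pass only a few numbers to a central machine. Write $M_j^{(1)}\ge\dots\ge M_j^{(n)}$ for the order statistics on machine $j$, and put
$$R_{j,k}^{(\alpha)}=\frac1k\sum_{i=1}^k\big(\log M_j^{(i)}-\log M_j^{(k+1)}\big)^\alpha .$$
Chen, Li and Zhou (2022) estimate $\gamma$ by averaging the local Hill (1975) estimators $R^{(1)}_{j,k}$. This divide-and-conquer (DC) algorithm reduces the variance but leaves the bias unchanged. Chen, Li and Zhou (2021a) remove the leading bias term using the averages of five statistics $R_{j,k}^{(\alpha)}$, with $\alpha\le3$ and two values of $k$. Their estimator has the same limit distribution as its oracle counterpart, which uses the combined sample.

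Both results restrict the number of machines. Every machine contributes at least one exceedance ratio, so the bias that survives the correction is at best a fixed power of $n$. It dominates once $m$ is large. The related results of Chen, Li and Zhou (2021b), and the optimally weighted estimators of Daouia, Padoan and Stupfler (2021), also use at least one exceedance per machine. For a single sample, minimax lower bounds go back to Hall and Welsh (1984) and Drees (2001), and Zhou (2026) treats a model with an unknown second order term that is close to ours. These bounds do not tell whether better local statistics, or a better use of their averages, could lift the restriction on $m$.

In this paper, we answer this question for all algorithms that average a fixed number of polynomials of degree at most $d$ in the local log order statistics. The coefficients may depend on $m$ and $n$, and the central machine may apply any function to the averages. Let $t^{-\beta}$ be the order of the tail remainder after the second order term, and let $m$ grow at most polynomially in $n$. Define
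$$L=\log\big(e+m/n^{2\beta}\big),\qquad \varepsilon_d=N^{-\beta/(2\beta+1)}+\big(nL^{2d-1}\big)^{-\beta}.\tag{1}$$
The first term of $\varepsilon_d$ is the oracle rate. We show that it can be attained if and only if $m=O(n^{2\beta})$, and that further machines improve the error by at most a power of $L$.

Such a logarithmic improvement is possible. We construct an algorithm of degree $d$ with rate $\varepsilon_d$. For $m>n^{2\beta}$, its bias is what one would expect from using a fractional number $k=L^{1-2d}$ of exceedances per machine. The rate $\varepsilon_d$ is optimal when $d\le 2$, and for every $d$ when $m=O(n^\kappa)$ with $\kappa<6\beta$. In the same cases, linear combinations of the $R^{(\alpha)}_{j,k}$ cannot beat $\varepsilon_1$. Thus higher powers of the log spacings improve the rate, whereas higher moments of the log exceedance ratios do not.

Several ingredients are classical. Weighted sums of scaled log spacings are the kernel estimators of Csörgő, Deheuvels and Mason (1985). Fitting a second order term to these spacings is due to Feuerverger and Hall (1999) and Beirlant et al. (1999). Our use of Blaschke products and contour integrals comes from the theory of Müntz polynomials; see Newman (1976) and Borwein and Erdélyi (1995). We also use a total variation theorem of Nourdin, Nualart and Poly (2013).

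Section 2 describes the model and the idea of the extrapolation. Section 3 states the lower bounds and defines the estimator. Section 4 discusses the scope of the results. All proofs are in the Appendix.

We write $a\asymp b$ if $a/b$ and $b/a$ are bounded. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $F$ and may change from line to line.

## 2 Extrapolation Methodology

Fix $\beta>0$ and $\Lambda\ge\max(2,1/\beta)$. Write $\eta(q)$ for the value of $tU'(t)/U(t)$ at $t=1/q$. Let $\mathcal F$ be the class of distributions on $(0,\infty)$ for which $\log U$ is locally absolutely continuous on $[2,\infty)$ and
$$|\eta(q)-\gamma-bq^{-\rho}|\le\Lambda q^\beta\quad\text{for almost all }q\le 1/2,\tag{2}$$
for some $\gamma\in[1/\Lambda,\Lambda]$, $|b|\le\Lambda$ and $-\rho\in[1/\Lambda,\beta]$. All three parameters are unknown. This is a uniform version of the third order condition, in which $\beta$ corresponds to $-\rho-\tilde\rho$ and $\tilde\rho$ is the third order parameter. We assume that, as $N\to\infty$,
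$$m\to\infty,\qquad n\to\infty,\qquad \log m=O(\log n).\tag{3}$$

A *polynomial DC algorithm of type $(d,D)$* consists of a vector $\Phi$ of at most $D$ polynomials of degree at most $d$, and an estimator that is a measurable function of
$$\bar\Phi=\frac1m\sum_{j=1}^m\Phi\big(\log M_j^{(1)},\dots,\log M_j^{(n)}\big).$$
Both may depend on $m,n,\beta$ and $\Lambda$. We call it a *moment algorithm* if each component of $\Phi$ is a linear combination of the $R^{(\alpha)}_{j,k}$ with $1\le k<n$ and $1\le\alpha\le d$. The main estimator of Chen, Li and Zhou (2021a) is a moment algorithm of type $(3,5)$.

Let $\mathcal R(d,D)$ be the infimum of those $r>0$ for which some algorithm of type $(d,D)$ satisfies
$$\sup_{F\in\mathcal F}\mathbb P(|\hat\gamma-\gamma|>r)\le1/4 .$$
Define $\mathcal R_{\rm mom}(d,D)$ in the same way for moment algorithms.

We work with the scaled log spacings $Z_{j,i}=i(\log M_j^{(i)}-\log M_j^{(i+1)})$. Let $V_1<\dots<V_n$ be uniform order statistics and put $V_{n+1}=1$. For a bounded function $f$, define
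$$Z_i(f)=i\int_{V_i}^{V_{i+1}}f(q)\frac{dq}q .$$
The upper spacings on one machine can be represented as $Z_i(\eta)$. By Rényi's representation, the variables $E_i=Z_i(1)$ are independent standard exponentials, and $E_i$ is independent of $V_{i+1}$. Moreover,
$$\mu_i(s):=\mathbb EV_i^s=\prod_{l=i}^n(1+s/l)^{-1}.$$

Consider the polynomials
$$P_\alpha(z)=1+\frac{z^\alpha}{\alpha!}-\frac{z^{\alpha-1}}{(\alpha-1)!},\qquad\alpha\ge1 .$$
They satisfy $\mathbb EP_\alpha(E_i)=1$ and $\mathbb E[P_\alpha'(E_i)1\{E_i>x\}]=x^{\alpha-1}e^{-x}/(\alpha-1)!$. Since $Z_i(f)=\int_0^{E_i}f(V_{i+1}e^{-x/i})\,dx$, we get
$$\mathbb E\{P'_\alpha(E_i)Z_i(f)\}=\mathbb Ef(V_{i,\alpha}),\qquad \mathbb EV_{i,\alpha}^s=\mu_{i+1}(s)(1+s/i)^{-\alpha}.\tag{4}$$
Here $V_{i,\alpha}=V_{i+1}e^{-G_\alpha/i}$, where $G_\alpha$ is an independent Gamma$(\alpha)$ variable.

Formula (4) gives the first order response of $P_\alpha(Z_i)$ to a bias term $q^s$. Combining the first $K$ spacings linearly can reduce this response from order $n^{-s}$ to order $(nK)^{-s}$, for all $s$ in a bounded range at once. Each further degree supplies another pole at every point $-1,\dots,-K$. These poles allow a further factor of the form $\prod_i(1-s/i)/(1+s/i)$, which is of order $K^{-2s}$. The weights needed are of size $e^{O(K)}$, so averaging over the machines pays for $K\asymp L$. This explains the exponent $2d-1$ in (1).

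## 3 Main results

We first give the lower bounds, and then the estimator that attains $\varepsilon_d$.

### 3.1 Lower bounds for polynomial DC algorithms

The least favourable distributions are perturbations of the standard Pareto distribution. Put
$$K=\lceil2L\rceil,\qquad q_0=e^{-2}K/n.\tag{5}$$
For a measurable function $h$ on $[0,\infty)$ with $\|h\|_\infty\le1/2$, define $F_h$ by
$$\log U(t)=\int_{1/t}^1\eta(q)\frac{dq}q,\qquad \eta(q)=1+h\{\log(q_0/q)\}\,1\{q\le q_0\}.$$
Write $\mathbb E_h$ for expectation under $F_h$. The following proposition shows that the averages are informative about a small $h$ only through their expectation.

**Proposition 1.** *Assume (3), and fix $d$ and $D$. For each $N$, let $\Phi$ consist of $D$ polynomials of degree at most $d$, with mean zero and identity covariance under $F_0$. If $\|h\|_\infty=O(q_0^\beta)$, then under $F_h$ the law of $\sqrt m(\bar\Phi-\mathbb E_h\Phi)$ converges to $N(0,I_D)$ in total variation.*

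For the exact power of $L$, we use the condition
$$d\le2,\quad\text{or}\quad m=O(n^\kappa)\text{ for some }\kappa<6\beta.\tag{6}$$

**Theorem 1.** *Assume (3), and fix $d,D\ge1$. The following hold for all large $N$.*

*(i) With an exponent $C$ depending only on $\beta$, $d$ and $D$,*
$$\mathcal R(d,D)\ge c\big\{N^{-\beta/(2\beta+1)}+n^{-\beta}L^{-C}\big\}.$$

*(ii) If (6) holds, then $\mathcal R(d,D)\ge c\,\varepsilon_d$ and $\mathcal R_{\rm mom}(d,D)\ge c\,\varepsilon_1$.*

### 3.2 The extrapolated distributed estimator

For $x\in\mathbb R^3$, let ${\rm Fit}(x)$ be a measurably chosen minimizer $(\gamma',c',s')$ of
$$\big|x-(\gamma'+c',\,c's',\,c's'^2)\big|\quad\text{over }[1/\Lambda,\Lambda]\times\mathbb R\times[1/\Lambda,\beta].$$
The estimator $\hat\gamma_d$ is computed in two steps at the central machine. All statistics are sent in a single round.

*Step 1.* Let $k=\lceil(n^{2\beta}/m)^{1/(2\beta+1)}\rceil$. Let $v_i^{(0)}$, $i\ge1$, be proportional to $(2-i/k)_+^4$ with sum one, and define
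$$v_i^{(a+1)}=(i-1)v^{(a)}_{i-1}-iv_i^{(a)}.$$
Machine $j$ sends $\sum_iv_i^{(a)}Z_{j,i}$ for $a=0,1,2$. Apply Fit to the three averages to obtain $(\tilde\gamma,\tilde c,\tilde s)$. If $m\le n^{2\beta}$, set $\hat\gamma_d=\tilde\gamma$.

*Step 2.* If $m>n^{2\beta}$, then $k=1$, and we form the pilot estimate $\tilde\eta(q)=\tilde\gamma+\tilde cq^{\tilde s}/\mu_1(\tilde s)$. Put
$$p=\lfloor2\beta\rfloor+1,\qquad J=p+4+\lfloor c_0\min(L,\log n)\rfloor,\qquad \Pi(s)=\frac{\prod_{i=p+4}^J(1-s/i)}{\prod_{i=1}^J(1+s/i)},$$
where $c_0>0$ is a small constant depending only on $\beta,\Lambda$ and $d$. For $a=0,1,2$, define weights by the identity
$$\sum_{i=1}^J\sum_{\alpha=1}^dw^{(a)}_{i,\alpha}(1+s/i)^{-\alpha}\prod_{l=i+1}^J(1+s/l)^{-1}=s^a\Pi(s)^d.\tag{7}$$
Lemma 2 shows that they exist. For $\lambda>0$, let
$$\bar\Psi_a(\lambda)=\frac1m\sum_{j=1}^m\sum_{i,\alpha}w^{(a)}_{i,\alpha}\,\lambda P_\alpha(Z_{j,i}/\lambda),$$
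$$Q_a(f,\lambda)=\sum_{i,\alpha}w_{i,\alpha}^{(a)}\sum_{r=2}^\alpha\frac{\lambda^{1-r}}{r!}\,\mathbb E\big\{P_\alpha^{(r)}(E_i)Z_i(f-\lambda)^r\big\}.$$
The function $\bar\Psi_a$ is determined by $d$ averages, one for each power of the spacings. The functional $Q_a$ involves no data. Define $\hat\gamma_d$ as the first coordinate of
$${\rm Fit}\Big(\big\{\bar\Psi_a(\tilde\gamma)-Q_a(\tilde\eta,\tilde\gamma)\big\}_{a=0,1,2}\Big).$$

This is an algorithm of type $(d,3d+3)$. For $d=1$, we have $Q_a=0$ and $\bar\Psi_a$ is free of $\lambda$, so Step 2 needs no pilot. Since $Z_{j,i}=iR^{(1)}_{j,i}-(i-1)R^{(1)}_{j,i-1}$, the estimator $\hat\gamma_1$ is a moment algorithm of type $(1,3)$.

**Theorem 2.** *Assume (3). For each fixed $d\ge1$, we have $\hat\gamma_d-\gamma=O_P(\varepsilon_d)$ uniformly over $\mathcal F$.*

The oracle rate equals $n^{-\beta}(m/n^{2\beta})^{-\beta/(2\beta+1)}$. The two theorems therefore give the following.

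**Corollary 1.** *Assume (3), and fix $d\ge1$ and $D\ge3$.*

*(i) $\mathcal R(d,D)\asymp N^{-\beta/(2\beta+1)}$ if and only if $m=O(n^{2\beta})$.*

*(ii) If (6) holds, then $\mathcal R_{\rm mom}(d,D)\asymp\varepsilon_1$. If also $D\ge3d+3$, then $\mathcal R(d,D)\asymp\varepsilon_d$.*

**Remark 1.** Suppose that the second and third order functions are of orders $t^\rho$ and $t^{\tilde\rho}$. The conditions of Theorem 2 in Chen, Li and Zhou (2021a) then force $m=o(n^{-2\rho^*})$, where $\rho^*=\rho+\max(\rho,\tilde\rho)$. If $\tilde\rho\ge\rho$, as for their Fréchet and Burr examples, this reads $m=o(n^{2\beta})$. By Corollary 1, this exponent is the best possible in the minimax sense for all polynomial DC algorithms. If $\tilde\rho<\rho$, the range extends from $n^{-4\rho}$ to $n^{2\beta}$, and no further.

**Remark 2.** Take $d=3$, the degree used by Chen, Li and Zhou (2021a), and $m\asymp n^\kappa$ with $2\beta<\kappa<6\beta$. The best moment algorithm has rate $(n\log n)^{-\beta}$, and the best cubic algorithm has rate $(n\log^5n)^{-\beta}$. Neither rate depends on $\kappa$, although the oracle rate $n^{-\beta(1+\kappa)/(2\beta+1)}$ does.

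## 4 Discussion

We comment on three limitations of the results.

First, suppose that $d\ge3$ and (6) fails. We have then located $\mathcal R(d,D)$, for $D\ge 3d+3$ and $m>n^{2\beta}$, only between the orders $n^{-\beta}L^{-C}$ and $n^{-\beta}L^{-(2d-1)\beta}$. Terms that are cubic in the perturbation can exceed the sampling error in this range. The proof of Theorem 1(i) cancels them at the cost of a power of $L$. We do not know whether that cost is necessary.

Second, the lower bounds concern one round of averaging, with fixed $d$ and $D$. They do not cover non-polynomial statistics, a central machine that uses the $m$ messages individually, or a second round of communication. In particular, they do not cover the two variants in Section 4.2 of Chen, Li and Zhou (2021a), which estimate $\rho$ on each machine. They show that one has to leave the class of polynomial DC algorithms to keep the oracle rate when $m/n^{2\beta}\to\infty$.

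Third, the estimator $\hat\gamma_d$ uses $\beta$ and $\Lambda$, and its weights may grow exponentially in $J$. Its purpose is to identify the optimal rate. We make no claim about its finite sample performance.

## A Proofs

### A.1 Preliminary

The first two lemmas serve the upper bound. Lemma 1 is the usual stability argument for Prony's method.

**Lemma 1.** *Let $(\gamma,c,s)$ lie in the parameter set of Fit, and let $|x-(\gamma+c,cs,cs^2)|\le\epsilon$. Then $(\gamma',c',s')={\rm Fit}(x)$ satisfies $|\gamma-\gamma'|+|c-c'|+|c||s-s'|\le C\epsilon$.*

*Proof.* The numbers $e_a=(\gamma-\gamma')1\{a=0\}+cs^a-c's'^a$, $a=0,1,2$, are at most $2\epsilon$ in modulus. The claim follows from
$$ss'(\gamma-\gamma')=e_2-(s+s')e_1+ss'e_0,\quad c-c'=e_0-(\gamma-\gamma'),\quad c(s-s')=e_1-s'(c-c').\qquad\square$$

**Lemma 2.** *Identity (7) has a unique solution, and $\sum_{i,\alpha}|w^{(a)}_{i,\alpha}|\le e^{CJ}$. Moreover, if $|f(q)|\le q^\beta$ on $(0,1]$, then*
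$$\Big|\sum_{i,\alpha}w_{i,\alpha}^{(a)}\,\mathbb Ef(V_{i,\alpha})\Big|\le C(nJ^{2d-1})^{-\beta}.$$

*Proof.* Drop the superscript $a$, and put $\pi_i(s)=\prod_{l\le i}(1+s/l)$. After multiplication by $\pi_J$, identity (7) reads
$$\sum_{i,\alpha}w_{i,\alpha}\,\pi_{i-1}(s)(1+s/i)^{1-\alpha}=W(s):=\frac{s^a\prod_{i=p+4}^J(1-s/i)^d}{\pi_J(s)^{d-1}}.$$
The $dJ$ functions on the left are linearly independent, as is seen first from their poles and then from their degrees. They therefore form a basis of $\{P/\pi_J^{d-1}:\deg P<dJ\}$, and this space contains $W$.

For $\alpha\ge2$, the weight $w_{i,\alpha}$ is the coefficient of $(1+s/i)^{1-\alpha}$ in the Laurent expansion of $W/\pi_{i-1}$ at $-i$. On the circle $|s+i|=1/2$,
$$|\pi_{i-1}(s)|\ge2^{-J},\qquad|\pi_J(s)|\ge2^{-J}\frac{(i-1)!(J-i)!}{J!}\ge\frac{4^{-J}}J .$$
Also, $\prod_{l\le J}(1+|s|/l)\le2^{2J+1}$ for $|s|\le J+1$. Cauchy's estimate gives $|w_{i,\alpha}|\le e^{CJ}$ for $\alpha\ge2$.

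On $|s|=J+1$, we have $|\pi_J(s)|\ge1$ and $|1+s/i|\ge1/J$. Hence the polynomial $\sum_iw_{i,1}\pi_{i-1}$ is bounded by $e^{CJ}$ on this circle, and therefore inside it. Since $\pi_{i-1}(-1-l)=(-1)^{i-1}\binom l{i-1}$, the weight $w_{i,1}$ is, up to sign, the $(i-1)$th difference of its values at $-1,\dots,-i$. Thus $|w_{i,1}|\le e^{CJ}$ as well.

For the last claim, write the sum as $\int_0^\infty f(e^{-y})\phi(y)\,dy$, where $\phi$ is the weighted sum of the densities of $-\log V_{i,\alpha}$. By (4) and (7), the Laplace transform of $\phi$ is $s^aM(s)$, where
$$M(s)=\Pi(s)^d\mu_{J+1}(s),\qquad M(0)=1.\tag{8}$$
On the line ${\rm Re}\,s=0$, we have $|M(s)|\le C|1+s|^{-3}$. On the line ${\rm Re}\,s=p/2$, we have $|i-s|=|i-p+s|$, so the product $\Pi$ telescopes:
$$|\Pi(s)|=\frac{(p+3)!}{\prod_{i=1}^3|i+s|\prod_{i=J-p+1}^J|i+s|}\le C|1+s|^{-3}J^{-p}.$$
On that line we also have $|\mu_{J+1}(s)|\le C(J/n)^{p/2}$. With $y_1=\log(nJ^{2d-1})$, Plancherel's identity gives
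$$\int_0^\infty\phi^2\,dy\le C,\qquad\int_0^\infty\phi^2e^{-py}\,dy\le Ce^{-py_1}.$$
Apply the Cauchy–Schwarz inequality with the first bound on $(y_1,\infty)$ and the second on $(0,y_1)$. Since $p>2\beta$, this yields $\int|\phi|e^{-\beta y}dy\le Ce^{-\beta y_1}$. $\square$

The remaining lemmas serve the lower bounds. Under $F_h$, put $M_j^{(n+1)}=1$. The log order statistics are then an invertible linear function of the $n$ scaled spacings, so we regard $\Phi$ as a polynomial in those spacings. Let
$$\nu(y)=\#\{i\le n:V_i\le q_0e^{-y}\},\qquad\nu=\nu(0).$$
The vector of spacings is $E+\zeta$, where $E=(E_1,\dots,E_n)$ and
$$\zeta_i=i\int_0^\infty h(y)1\{\nu(y)=i\}\,dy.$$
By (5),
$$\mathbb P(\nu\ge i)\le(enq_0/i)^i\le e^{-i}\quad\text{for }i\ge K.\tag{9}$$

Each $E_i$ can be written as half the sum of squares of two independent standard normal variables. Gaussian hypercontractivity (Janson, 1997, Chapter 5) therefore gives
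$$\|\phi(E)\|_4\le C_d\|\phi(E)\|_2\tag{10}$$
for every polynomial $\phi$ of degree at most $d$, with $C_d$ independent of $n$.

**Lemma 3.** *Let $\phi$ have degree at most $d$, with $\|\phi(E)\|_2\le1$. For $1\le r\le d$, the term of order $r$ in the Taylor expansion of $\phi(E+\zeta)$ about $E$ has $L^2$ norm at most $C(K\|h\|_\infty)^r$.*

*Proof.* Let $\mathbb E^{(i)}$ denote integration over $E_i$. Equivalence of norms on univariate polynomials of degree at most $d$ gives $\|\partial_i\phi\|_2\le C\|\phi-\mathbb E^{(i)}\phi\|_2$. Each term in the Hoeffding decomposition of $\phi$ involves at most $d$ variables, so $\sum_i\|\phi-\mathbb E^{(i)}\phi\|_2^2\le d\|\phi\|_2^2$. Iterating these bounds and using (10), the Euclidean norm of the array $\nabla^r\phi(E)$ is bounded in $L^4$.

Next, $|\zeta|\le\|h\|_\infty\sum_iE_i1\{\nu\ge i\}$. By (9), its $L^{4r}$ norm is at most
$$C\|h\|_\infty\sum_i\mathbb P(\nu\ge i)^{1/(8r)}\le CK\|h\|_\infty .$$
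Hölder's inequality completes the proof. $\square$

Let
$$\mathcal M_{K,d}={\rm span}\{y^be^{-ly}:0\le b<d,\ 1\le l\le K\}.$$
Consider a multilinear form $\int_{[0,\infty)^r}\psi(y)\prod_af_a(y_a)\,dy$. We say that it is *of class $(K,d)$* if, for each ordering of the variables, $\psi$ belongs to the tensor product $\mathcal M_{K,d}^{\otimes r}$ as a function of the gaps $y_{(1)},y_{(2)}-y_{(1)},\dots,y_{(r)}-y_{(r-1)}$.

**Lemma 4.** *Let $\phi$ have degree at most $d$. Then*
$$\mathbb E[\phi(E+\zeta)1\{\nu\le K\}]=A_0+\sum_{r=1}^dA_r(h,\dots,h),$$
*where each $A_r$ is a symmetric form of class $(K,d)$. If $\phi$ is a linear combination of a constant and the $R^{(\alpha)}_{j,k}$ with $\alpha\le d$, then the kernel of $A_1$ lies in $\mathcal M_{K,1}+\mathcal M_{1,d}$.*

*Proof.* Condition on the value of $\nu\le K$ and on the $V_i$ that exceed $q_0$. The other points, on the scale $y=\log(q_0/q)$, are $\nu$ independent standard exponentials. Thus $\nu(y)$ is a pure death process. Its transition probabilities
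$$\binom i{i'}e^{-i'x}(1-e^{-x})^{i-i'}$$
lie in $\mathcal M_{K,1}$ whenever $1\le i'\le i\le K$.

Under this conditioning, $\phi$ is a polynomial of degree at most $d$ in the variables $\int_0^\infty\{1+h(y)\}1\{\nu(y)=i\}dy$, $1\le i\le\nu$. By the Markov property, the expectation in the lemma is a linear combination of a constant and the integrals
$$\int_{0=y_0<y_1<\dots<y_r}\prod_{a=1}^r\{1+h(y_a)\}e^{-l_a(y_a-y_{a-1})}\,dy,\qquad r\le d,\quad 1\le l_a\le K.$$
Expand the product and integrate out the variables that carry no $h$. Those after the last $h$ contribute constants. The others produce convolutions of at most $d$ exponentials, which lie in $\mathcal M_{K,d}$. This proves the first claim.

Now take $\phi=kR^{(\alpha)}_{j,k}$ under the same conditioning, and let $Y$ be standard exponential. If $\nu\le k$, the threshold is fixed, and the linear kernel is
$$\nu\alpha\,\mathbb E[(u+Y)^{\alpha-1}1\{Y>y\}]$$
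for a constant $u$. This lies in $\mathcal M_{1,d}$. If $\nu>k$, the threshold has a density proportional to $e^{-(k+1)y}(1-e^{-y})^{\nu-k-1}$, which involves only the exponents $2,\dots,K$. The linear kernel is the convolution of this density with $k\alpha\,\mathbb E[Y^{\alpha-1}1\{Y>y\}]\in\mathcal M_{1,d}$. It therefore lies in $\mathcal M_{K,1}+\mathcal M_{1,d}$. $\square$

**Lemma 5.** *Given positive integers $d_1,\dots,d_K$, there is a real function $g$ on $[0,\infty)$ such that*
$$\int_0^\infty g(y)y^be^{-ly}dy=0\quad(0\le b<d_l,\ 1\le l\le K),\qquad|g(y)-1|\le C_\beta e^{-\beta y}\prod_{l=1}^K(1+2\beta/l)^{d_l}.$$

*Proof.* Let $g$ have the rational Laplace transform
$$\hat g(s)=\frac1{s\{1+s/(1+2\beta)\}}\prod_{l=1}^K\Big\{\frac{1-s/l}{1+s/(l+2\beta)}\Big\}^{d_l}.$$
Its zeros give the orthogonality relations. Its only pole in ${\rm Re}\,s\ge-\beta$ is at zero, with residue one. Hence $g(y)-1$ equals the inversion integral along ${\rm Re}\,s=-\beta$. On this line $|l-s|=|l+2\beta+s|$, so
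$$|\hat g(s)|\le C_\beta|s|^{-2}\prod_l(1+2\beta/l)^{d_l}.$$
Integrating along the line gives the bound. $\square$

**Lemma 6.** *Fix $r$ and $d$. There is a constant $C$ such that the following holds for all $K\ge2$. The norm of an $r$-linear form of class $(K,d)$ on $L^\infty[0,\infty)$ is at most $K^C$ times its norm on the subspace of functions supported in $[0,C\log K]$.*

*Proof.* We first show that every $f\in\mathcal M_{K,d}$ satisfies
$$|f(x)|+|f'(x)|\le K^Ce^{-x/2}\|f\|_\infty,\qquad x\ge0.\tag{11}$$
Let $\hat f$ be its Laplace transform, and put $\Theta(s)=\prod_{l\le K}\{(s+l)/(s-1-l)\}^d$. The function $\hat f\Theta$ is analytic on ${\rm Re}\,s\le1/2$ and vanishes at infinity. On the boundary line, $|\Theta|=1$ and $|\hat f|\le2\|f\|_\infty$. Thus $|\hat f|\le2\|f\|_\infty/|\Theta|$ throughout this half-plane.

Consider the rectangle with sides on ${\rm Re}\,s=-1/2$, ${\rm Re}\,s=-2K^2$ and ${\rm Im}\,s=\pm K^2$. On the first side,
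$$1/|\Theta|\le\prod_{l\le K}\Big(\frac{l+3/2}{l-1/2}\Big)^d\le CK^{2d}.$$
On the other sides, $1/|\Theta|\le\prod_{l\le K}\{1+(2l+1)/K^2\}^d\le C$. Integrating $\hat f(s)e^{sx}$ and $s\hat f(s)e^{sx}$ around the rectangle gives (11).

Now let $\psi$ be the kernel of the form. Applying (11) to each gap in turn gives
$$|\psi(y)|\le K^Ce^{-\max_ay_a/2}\|\psi\|_\infty,$$
and $|\nabla\psi|\le K^C\|\psi\|_\infty$ within each ordering. The first bound shows that the norm of the form is at most $K^C\|\psi\|_\infty$. The two bounds together give a cube of side $K^{-C}$ inside $[0,C\log K]^r$ on which $\psi$ has constant sign and $|\psi|\ge\|\psi\|_\infty/2$. Evaluating the form at the indicators of the sides of this cube completes the proof. $\square$

### A.2 Proofs for Section 3

We use the following result of Nourdin, Nualart and Poly (2013, Theorem 4.1). Let $T_N$ be random vectors of fixed dimension whose components are centred polynomials of bounded degree in independent standard normal variables. Let $\Gamma_N$ be the Gram matrix of the gradients of these components. If $T_N$ converges in law and $\liminf\mathbb E\det\Gamma_N>0$, then $T_N$ converges in total variation.

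**Proof of Proposition 1.** First let $h=0$. By (10) and Lyapunov's theorem, $\sqrt m\,\bar\Phi$ converges in law to $N(0,I_D)$. Its components are Gaussian polynomials of degree at most $2d$, and $\Gamma_N$ is an average of $m$ i.i.d. matrices. Their mean dominates $I_D$ by the Gaussian Poincaré inequality. Their entries have bounded second moments by hypercontractivity. Hence $\Gamma_N-\mathbb E\Gamma_N\to0$ in probability, and $\liminf\mathbb E\det\Gamma_N\ge1$. Convergence in total variation follows. The argument applies to any number of machines that tends to infinity.

Now consider a general $h$. Put $x_0=\log(1/q_0)$ and $H(y)=\int_0^yh$. The likelihood ratio of one log observation under $F_h$ with respect to $F_0$ equals one below $x_0$. At the point $x_0+y+H(y)$ it equals $e^{H(y)}/\{1+h(y)\}$.

Let $P_h$ be the law of the sample on one machine. Let $\mathcal A$ be the event that at most $\log^2n$ of its log observations exceed $x_0$ and none exceeds $\log^2n$. By (3) and (9), $mP_0(\mathcal A^c)\to0$. On $\mathcal A$, we have $dP_h/dP_0=1+O(q_0^\beta\log^4n)=1+o(1)$. Therefore
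$$P_h=(1-\epsilon)P_0(\cdot\mid\mathcal A)+\epsilon P'$$
for some $\epsilon\to0$ and some probability measure $P'$.

Label the machines independently according to this mixture. Write $\sqrt m(\bar\Phi-\mathbb E_h\Phi)=T'+T''$, where $T'$ is $m^{-1/2}$ times the sum of $\Phi$ over the machines of the first kind. Then
$$|\mathbb ET''|=\sqrt m(1-\epsilon)|\mathbb E_0(\Phi\mid\mathcal A)|\le C\{mP_0(\mathcal A^c)\}^{1/2}\to0 .$$
The total variance of $T''$ is at most
$$\mathbb E_h|\Phi|^2-(1-\epsilon)\mathbb E_0(|\Phi|^2\mid\mathcal A).$$
Both terms tend to $D$, by Lemma 3 and (10) respectively. Hence $T''\to0$ in probability.

Given the labels, $T'$ and $T''$ are independent. The number of machines of the first kind is $m\{1+o_P(1)\}$. Removing the conditioning on $\mathcal A$ from all of them costs at most $mP_0(\mathcal A^c)$ in total variation. By the case $h=0$, the conditional law of $T'$ is thus within $o_P(1)$ of $N(0,I_D)$ in total variation. The proposition follows because the normal law is continuous in total variation under shifts. $\square$

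**Proof of Theorem 1.** Suppose that two members of $\mathcal F$ have indices at distance $\delta$, and that the corresponding laws of $\bar\Phi$ are at total variation distance below $1/2$. Then no estimator based on $\bar\Phi$ meets the definition of $\mathcal R$ with $r<\delta/2$. We construct such pairs for an arbitrary sequence of algorithms.

*The oracle bound.* This step is the argument of Hall and Welsh (1984). Let $q_*=N^{-1/(2\beta+1)}$ and $\delta=q_*^\beta/4$. Compare $\eta=1$ with $\eta=1+\delta1\{q\le q_*\}$. Both satisfy (2) with $b=0$. The Kullback–Leibler divergence between the full samples is at most $Nq_*\delta^2=1/16$. By Pinsker's inequality, $\mathcal R(d,D)\ge cN^{-\beta/(2\beta+1)}$.

This proves the theorem when $L$ is bounded. Passing to subsequences, we may assume from now on that $L\to\infty$.

*Reduction to expectations.* Replace the components of $\Phi$ by an orthonormal basis, under $F_0$, of the span of their centred versions. This loses no information. Along a subsequence the dimension is constant, and we still call it $D$. Put
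$$G(h)=\mathbb E[\Phi(E+\zeta)1\{\nu\le K\}].$$
Let $h_0$ and $h_1$ have supremum norms $O(q_0^\beta)$. By Lemma 3 and (9), the event $\{\nu>K\}$ contributes at most
$$C\sqrt m\,Kq_0^\beta e^{-K/2}\le CK^{1+\beta}e^{-L/2}\to0$$
to $\sqrt m\,|\mathbb E_{h_1}\Phi-\mathbb E_{h_0}\Phi|$. By Proposition 1, the total variation distance between the two laws of $\bar\Phi$ therefore tends to zero whenever
$$\sqrt m\,|G(h_1)-G(h_0)|\to0.\tag{12}$$

*Proof of (ii).* Take $g$ from Lemma 5 with all $d_l=d$, so that $|g(y)-1|\le CK^{2d\beta}e^{-\beta y}$. Put
$$\delta=c(q_0K^{-2d})^\beta\asymp(nL^{2d-1})^{-\beta},\qquad h_1=\delta g,\qquad h_0=-\delta g .$$
For small $c$, the corresponding functions $\eta$ satisfy $|\eta(q)-(1\pm\delta)|\le q^\beta$ on $(0,1]$. Thus both distributions belong to $\mathcal F$, with indices $1\pm\delta$. Also $\|h_1\|_\infty=O(q_0^\beta)$.

Expand $G(h_1)-G(h_0)$ as in Lemma 4. The linear term vanishes by the choice of $g$, and all even terms cancel. If $d\le2$, nothing is left. If $d\ge3$, Lemma 3 bounds the remaining terms by
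$$C(Kq_0^\beta)^3=O\{n^{-3\beta}(\log n)^C\},$$
which is $o(m^{-1/2})$ under (6). So (12) holds, and $\mathcal R(d,D)\ge c\,\varepsilon_d$.

For moment algorithms, take instead $d_1=d$ and $d_l=1$ for $l\ge2$. By the second part of Lemma 4, the linear term still vanishes. Now $|g(y)-1|\le CK^{2\beta}e^{-\beta y}$, so the same argument works with $\delta=c(q_0K^{-2})^\beta\asymp(nL)^{-\beta}$.

*Proof of (i).* We construct a path along which $G$ is exactly constant while the index changes. The map $G$ is a polynomial on $L^\infty[0,\infty)$. Let $r\le D$ be the largest rank of its derivative $G'(h)$, and suppose for now that $r\ge1$. After renumbering the components,
$$\Delta(h;f_1,\dots,f_r)=\det\big[G_a'(h)f_b\big]_{a,b\le r}$$
is not identically zero. Wherever it is nonzero, the derivatives of all components of $G$ are linear combinations of the first $r$.

By Lemma 4, each part of $\Delta$ that is homogeneous in $h$ comes from a multilinear form that is a sum of products of $r$ forms of class $(K,d)$. Such a product has at most $Dd$ arguments and is of class $(DK,Dd)$. Indeed, fix an ordering of all its variables. Each gap of a factor is a sum of consecutive gaps of this ordering, so exponents and powers add. Every gap receives an exponent of at least one from the factor that contains the largest variable.

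Let $\mathcal B$ be the unit ball of $L^\infty[0,\infty)$. Let $\mathcal B_0$ consist of its members supported in $[0,Y]$, where $Y=C\log K$ is large enough for Lemma 6 to apply to all these forms. Put
$$t=\tfrac12(q_0e^{-Y})^\beta,\qquad S=\sup\{|\Delta(h;f_1,\dots,f_r)|:h\in t\mathcal B,\ f_b\in\mathcal B\}>0 .$$
For a polynomial of bounded degree, the supremum over a ball is comparable to the sum of the suprema of its homogeneous parts. By polarization, these are comparable to the suprema of the associated symmetric forms. Lemma 6 therefore yields $h_0\in(t/2)\mathcal B_0$ and $f_1,\dots,f_r\in\mathcal B_0$ with
$$|\Delta(h_0;f_1,\dots,f_r)|\ge2K^{-C_1}S .$$
The same comparison shows that $\Delta$ is Lipschitz in $h$ on $t\mathcal B$, with constant $CS/t$. Hence, for some $C_2\ge1$,
$$|\Delta(h;f_1,\dots,f_r)|\ge K^{-C_1}S\quad\text{whenever }\|h-h_0\|_\infty\le tK^{-C_2}.\tag{13}$$

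Consider the path
$$h(\theta)=h_0+\theta\mathbf 1+\sum_{b=1}^rx_b(\theta)f_b,\qquad x(0)=0,$$
where $\mathbf 1$ is the constant function and $x$ solves the differential equation
$$G_a'\{h(\theta)\}\Big(\mathbf 1+\sum_bx_b'(\theta)f_b\Big)=0,\qquad a=1,\dots,r.$$
In the neighbourhood (13), Cramer's rule expresses $x'$ as a smooth function of $(\theta,x)$ and gives $|x_b'|\le K^{C_1}$. The solution therefore exists, and stays in this neighbourhood, up to $\theta=\delta:=tK^{-C_3}$ for a suitable $C_3$. All components of $G$ are constant along the path. So $h_1=h(\delta)$ satisfies $G(h_1)=G(h_0)$. If $r=0$, then $G$ is constant, and we simply take $\delta=t$, $h_0=0$ and $h_1=\delta\mathbf 1$.

In either case $h_0$ and $h_1$ are bounded by $t$, and on $(Y,\infty)$ they equal $0$ and $\delta$ respectively. The two distributions thus have indices $1$ and $1+\delta$, and each satisfies
$$|\eta(q)-\gamma|\le2t\,1\{q\ge q_0e^{-Y}\}\le q^\beta .$$
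They belong to $\mathcal F$, and (12) holds. Since $\delta\ge cn^{-\beta}L^{-C}$, part (i) follows. $\square$

**Proof of Theorem 2.** All bounds below are uniform over $\mathcal F$. Put $s=-\rho$. The estimator uses only the top $o(n)$ order statistics on each machine. With probability at least $1-me^{-cn}\to1$, all the corresponding uniform variables are below $1/2$. We may therefore redefine $\eta(q)=\gamma+bq^s$ for $q>1/2$, and take the spacings to be $Z_i(\eta)$. Then (2) holds on $(0,1]$ and $|\eta|\le3\Lambda$.

*Step 1.* For $a\le3$, the weight $v_i^{(a)}$ is a combination of differences of $v^{(0)}$ of orders $r\le a$, with coefficients $O(i^r)$. The function $(2-x)_+^4$ has three continuous derivatives. Hence $|v_i^{(a)}|\le C/k$, and $v_i^{(a)}=0$ for $i>2k+3$.

By (4), $\mathbb EZ_i(\eta)=\mathbb E\eta(V_i)$. Moreover, $i\{\mu_{i+1}(s)-\mu_i(s)\}=s\mu_i(s)$ and $\mu_i(\beta)\le C(i/n)^\beta$. With $c_*=b\sum_iv_i^{(0)}\mu_i(s)$, summation by parts gives
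$$\mathbb E\sum_iv_i^{(a)}Z_i(\eta)=\gamma1\{a=0\}+c_*s^a+O\{(k/n)^\beta\},\qquad a=0,1,2 .$$

In this statistic, the coefficient of the $i$th log order statistic is $-v_i^{(a+1)}$. View it as a function of the $n$ unordered standard exponential variables that generate the sample. Its squared gradient is at most $9\Lambda^2\sum_i(v_i^{(a+1)})^2\le C/k$. The Poincaré inequality for the product exponential law, ${\rm Var}\,f\le4\mathbb E|\nabla f|^2$ (see Bobkov and Ledoux, 1997), bounds its variance by $C/k$. Lemma 1 now gives
$$|\tilde\gamma-\gamma|+|\tilde c-c_*|+|c_*||\tilde s-s|=O_P\{(km)^{-1/2}+(k/n)^\beta\}.\tag{14}$$
If $m\le n^{2\beta}$, the right side is $O_P(N^{-\beta/(2\beta+1)})$, as required.

*Step 2.* Let $m>n^{2\beta}$. Then $k=1$, $c_*=b\mu_1(s)$, and the right side of (14) is $O_P(n^{-\beta})$. For $s\in[1/\Lambda,\beta]$, the function $q^s/\mu_1(s)$ and its derivative in $s$ are bounded by $C(1+nq)^{\beta+1}$. Consequently, uniformly in $q$,
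$$|\tilde\eta(q)-\eta(q)|\le O_P(n^{-\beta})(1+nq)^{\beta+1},$$
$$|\eta(q)-\tilde\gamma|+|\tilde\eta(q)-\tilde\gamma|\le O_P(n^{-1/\Lambda})(1+nq)^{\beta+1}.$$
If $|f(q)|\le(1+nq)^{\beta+1}$, then $|Z_i(f)|\le E_i(1+nV_{i+1})^{\beta+1}$. For $i\le J$, every fixed moment of this bound is at most $J^C$. All terms of $Q_a$ have order $r\ge2$, so Lemma 2 yields
$$Q_a(\tilde\eta,\tilde\gamma)-Q_a(\eta,\tilde\gamma)=O_P\big(e^{CJ}n^{-\beta-1/\Lambda}\big).\tag{15}$$

Next, $Z_i(\eta)/\lambda=E_i+Z_i(\eta-\lambda)/\lambda$. Taylor's formula and (4) give, for each fixed $\lambda$,
$$\mathbb E\bar\Psi_a(\lambda)=\sum_{i,\alpha}w_{i,\alpha}^{(a)}\,\mathbb E\eta(V_{i,\alpha})+Q_a(\eta,\lambda).$$
By (2), (8) and Lemma 2, the sum on the right equals
$$\gamma1\{a=0\}+bM(s)s^a+O\{(nJ^{2d-1})^{-\beta}\}.$$
Since $|Z_i(\eta)|\le3\Lambda E_i$, each of the $d$ averages that determine $\bar\Psi_a$ has variance at most $e^{CJ}/m$. Hence
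$$\sup_{\lambda\in[1/\Lambda,\Lambda]}|\bar\Psi_a(\lambda)-\mathbb E\bar\Psi_a(\lambda)|=O_P(e^{CJ}m^{-1/2})=O_P\big(e^{CJ}n^{-\beta}e^{-L/2}\big).\tag{16}$$

The constants $C$ in (15) and (16) do not depend on $c_0$. For small $c_0$, both errors are therefore $O_P(n^{-\beta}e^{-J})$. We conclude that
$$\bar\Psi_a(\tilde\gamma)-Q_a(\tilde\eta,\tilde\gamma)=\gamma1\{a=0\}+bM(s)s^a+O_P\{(nJ^{2d-1})^{-\beta}\},\qquad a=0,1,2 .$$
By (3), $J\asymp L$. A second application of Lemma 1 completes the proof. $\square$
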